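\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sample-Optimal Pursuit for Cut-Structured Sparsity on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

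\begin{abstract}
Graph-structured sparsity lowers the number of samples needed to estimate a high-dimensional vector, provided that one can project onto the sparsity model. Efficient projections are known for connected supports. We study supports that have at most $k$ nodes and cut weight at most $\rho$. For this model $\M$, a constant-factor head approximation would refute the Small-Set Expansion Hypothesis. Nevertheless, we give an algorithm, \textsc{Cut-Mp}, for general nonlinear cost functions that needs only $O(k+\log|\M|+\log n)$ Gaussian measurements on \textbf{every weighted graph}. It attains the minimax error of that graph when $k\ge\log n$, and each projection takes $O(n\log^3n)$ time. The proof rests on a tree packing theorem: every weighted graph dominates a mixture of trees whose edge weights are exactly half those of its Gomory--Hu tree. This determines the logarithm of the number of cuts below any threshold, up to a constant factor and an additive $O(\log n)$. The same method gives graph-by-graph optimal rates for piecewise-constant vectors. For density and core constraints, we show that no comparable algorithm exists under the planted clique hypothesis.
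\end{abstract}

\section{Introduction}

The coordinates of a high-dimensional signal are often the nodes of a network, and the active nodes often form a region of it, such as a lesion, a community or a polluted district. A \textbf{structured sparsity model} expresses this knowledge by a family $\M$ of allowed supports \cite{BCDH,HZM}. Estimation then takes the form
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^n} f(\x)\quad\text{s.t.}\quad \supp(\x)\subseteq S\ \text{ for some } S\in\M .
\end{equation}
If the supports have at most $k$ nodes, exhaustive search needs $O(k+\log|\M|)$ random measurements, instead of the $O(k\log(n/k))$ of ordinary sparsity. The question is when an efficient algorithm can do as well.

For supports with few connected components, Hegde, Indyk and Schmidt \cite{HISa,HISb} answered it by means of approximate ``head'' and ``tail'' projections. Chen and Zhou \cite{CZ} extended the method to nonlinear costs with their algorithm \textsc{Graph-Mp}. They proposed models based on density, cores, radius and cuts, on the condition that such projections can be found, and left these models for future work. The cut model is the constrained form of the Ising prior on supports, which was already used for compressive sensing in \cite{CDHB}.

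Earlier methods that bear on cuts are of three kinds. \textbf{Graph partitioning methods} \cite{Racke,Bansal} find a heavy set of prescribed size while exceeding the cut budget by a logarithmic factor. \textbf{Convex methods} use norms derived from submodular functions \cite{OB}; to our knowledge, their published analyses give no sample bound in terms of $|\M|$. \textbf{Spanning tree methods} replace the graph by a random tree \cite{SKS}, a depth-first path \cite{Padilla} or a sequence of trees \cite{XFN}. The closest result, by Xu, Fan and Negahban \cite{XFN}, estimates a vector that changes across $\rho$ edges of a connected unweighted graph at the rate $\rho\log(1+n/\rho)$. This is the rate of a path, and it can exceed the rate of the given graph by a polynomial factor.

Two observations guide our approach. 1) \textbf{A head approximation inside the cut model is out of reach.} Constant factors are hard (Proposition~\ref{prop:sse}), and a logarithmic factor can erase the whole benefit of the model. On a cycle, the budget $\rho=k/\log n$ gives $\log|\M|=O(k)$, whereas the budget $\rho\log n$ gives the $k\log(n/k)$ of ordinary sparsity. 2) \textbf{Intermediate supports need not have small cuts.} It is enough that they come from a family with about as few members as $\M$, on the logarithmic scale. To use this freedom we must know how many light cuts an arbitrary graph has. We obtain the following results.

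\begin{itemize}
\item \textbf{A tree packing theorem and a count of all cuts.} Let $\lambda_1,\dots,\lambda_{n-1}$ be the weights of a Gomory--Hu tree. The graph dominates, edge by edge, a mixture of trees that each carry the weights $\lambda_1/2,\dots,\lambda_{n-1}/2$ (Theorem~\ref{thm:packing}). As a result, the number $N(\rho)$ of cuts of weight at most $\rho$ satisfies
\[
N(\alpha\rho)\le\big(nN(\rho)\big)^{\lceil3\alpha\rceil}\qquad\text{for all }\alpha,\rho>0 .
\]
For $\rho$ just below the minimum cut, this is Karger's $n^{O(\alpha)}$ bound \cite{Karger}.
\item \textbf{A lossless projection and a sample-optimal algorithm.} We construct one oracle with head and tail factors $c_H=c_T=1$. Its outputs have $O(k)$ nodes and lie in a family of size $(n|\M|)^{O(1)}$ (Theorem~\ref{thm:proj}). The resulting algorithm converges geometrically for nonlinear costs and returns a support of size at most $4k$ and cut at most $4\rho$ (Theorem~\ref{thm:main}). In regression it is minimax optimal on each graph (Theorem~\ref{thm:minimax}). Theorem~\ref{thm:potts} is the counterpart for piecewise-constant vectors.
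\item \textbf{A barrier for density and cores.} Under the planted clique hypothesis, no polynomial-time method of any kind attains the optimal rate for these two models (Theorem~\ref{thm:hard}).
\end{itemize}

Section 2 defines the model and Section 3 the algorithm. Sections 4, 5 and 6 contain the analysis. Section 7 applies it to regression, Section 8 treats density and cores, and Section 9 lists what remains open.

\section{Cut-Structured Sparsity Model}

Let $\G=(\V,\E,w)$ be an undirected graph with $n\ge2$ nodes and positive edge weights. Put $w(e)=0$ for pairs $e\notin\E$. The \emph{crossing weight} of a partition of $\V$ is the total weight of the edges between different parts, and $\cut(S)$ is the crossing weight of $\{S,\V\setminus S\}$. For an integer $1\le k\le n$ and $\rho>0$, define
\[
\M=\M(k,\rho)=\{S\subseteq\V:\ |S|\le k,\ \cut(S)\le\rho\},\qquad D=k+\log|\M|+\log n .
\]
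A vector is \emph{$\M$-sparse} if its support lies in a member of $\M$. We write $\bb_S$ for $\bb$ with the entries outside $S$ set to zero, and $\|\cdot\|$ for the Euclidean norm. Logarithms written $\log$ are in base 2. The letters $c,C$ denote positive absolute constants.

Following \cite{HISa}, a map from vectors $\bb$ to sets $S$ is
\begin{itemize}
\item a \textbf{head approximation} if $\|\bb_S\|\ge c_H\max_{S'\in\M}\|\bb_{S'}\|$;
\item a \textbf{tail approximation} if $\|\bb-\bb_S\|\le c_T\min_{S'\in\M}\|\bb-\bb_{S'}\|$.
\end{itemize}
In \cite{HISb,CZ} the output belongs to the same model with budgets enlarged by a constant. For cuts this requirement is too strong.

We use the Small-Set Expansion Hypothesis in the following equivalent form \cite{RST}. For all $\eta>0$ and $L\ge1$ there is $\theta>0$ such that, in graphs with all weighted degrees equal to 1, it is NP-hard to distinguish two cases. In the first, some set of $\theta n$ nodes has cut at most $\eta\theta n$. In the second, $\cut(S)\ge(1-\eta)|S|$ whenever $\theta n/L\le|S|\le L\theta n$.

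\begin{proposition}\label{prop:sse}
Under this hypothesis, for all constants $0<c_H\le1\le K$, it is NP-hard to compute a head approximation whose output lies in a member of $\M(Kk,K\rho)$.
\end{proposition}
\begin{proof}
Take $L=\max(K,c_H^{-2})$, $\eta<c_H^2/(2K)$, $k=\theta n$, $\rho=\eta k$ and $\bb=\mathbf 1$. In the first case the output has at least $c_H^2k$ nodes. In the second, any set with between $c_H^2k$ and $Kk$ nodes has cut at least $c_H^2k/2>K\rho$. The output then has fewer than $c_H^2k$ nodes.
\end{proof}

\section{Problem Statement and Algorithm}

We are given $\G,k,\rho$ and a differentiable cost $f$. As in \cite{CZ}, the goal is an approximate solution $\hat\x$ of (\ref{eq:problem}) in the following sense: its distance to any $\M$-sparse $\x$ should be bounded by a restricted norm of $\nabla f(\x)$.

Algorithm~\ref{alg} uses two oracles, both constructed in Section 5. The oracle $\mathrm P$ captures at least as much energy as any member of $\M$, but its output may have a large cut. Each iteration takes a gradient step and then selects a support by $r$ greedy calls to $\mathrm P$. The oracle $\mathrm T$ is a tail approximation with output in $\M(4k,4\rho)$, and it is called once at the end. Running times count arithmetic operations, on vectors whose entries have $\mathrm{poly}(n)$ bits.

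\begin{algorithm}[h]
\caption{\textsc{Cut-Mp}, with step size $\xi$ and $r$ selection rounds}\label{alg}
\begin{algorithmic}[1]
\State Build $\mathrm P$ from $(\G,k,\rho)$; set $\x^0=0$
\For{$i=0,\dots,i_{\max}-1$}
\State $\bb=\x^i-\xi\nabla f(\x^i)$; \ $\Gamma=\emptyset$
\State \textbf{repeat} $r$ \textbf{times:} $\Gamma=\Gamma\cup\mathrm P(\bb-\bb_\Gamma)$
\State $\x^{i+1}=\bb_\Gamma$
\EndFor
\State $S=\mathrm T(\x^{i_{\max}})$; \ \textbf{return} $\hat\x=(\x^{i_{\max}})_S$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of Cuts via Tree Packing}

Fix a node $o$ and identify cuts with subsets of $\V\setminus\{o\}$, including the empty set. For any tree on $\V$, a cut is determined by the tree edges that cross it, and every set of tree edges arises from exactly one cut.

A Gomory--Hu tree \cite{GH} is a tree on $\V$ with edge weights $\lambda_1\le\dots\le\lambda_{n-1}$ and the following property. Deleting its $t$-th edge gives a cut of weight $\lambda_t$ in $\G$, and this is a minimum cut between the two ends of that edge. Every graph has such a tree. Put
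\[
N(\rho)=\#\{S\subseteq\V\setminus\{o\}:\cut(S)\le\rho\},\qquad
N_0(\rho)=\#\Big\{I\subseteq[n-1]:\sum_{t\in I}\lambda_t\le\rho\Big\}.
\]
The next lemma is classical. Part (b) is the inequality behind the $k$-cut algorithm of Saran and Vazirani \cite{SV}.

\begin{lemma}\label{lem:gh}
(a) $\cut(S)$ is at most the sum of $\lambda_t$ over the Gomory--Hu edges that cross $S$. In particular, $N_0(\rho)\le N(\rho)$.

(b) Every partition into $t+1$ nonempty parts has crossing weight at least $(\lambda_1+\dots+\lambda_t)/2$.
\end{lemma}
\begin{proof}
(a) If an edge $uv$ of $\G$ crosses $S$, so does some edge on the tree path from $u$ to $v$. The cut defined by that tree edge contains $uv$.

(b) Contract each part in the Gomory--Hu tree, and take a rooted spanning tree of the resulting connected multigraph. Each non-root part $A$ separates the two ends of its parent edge, so $\cut(A)$ is at least the weight of that edge. These $t$ edges are distinct, and $\sum_A\cut(A)$ is at most twice the crossing weight.
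\end{proof}

\begin{lemma}\label{lem:mst}
Give every pair of nodes a price $y(e)\ge0$. Let $e_1,\dots,e_{n-1}$ be the edges of a minimum spanning tree of the complete graph under $y$, listed from most to least expensive. Then
\[
\sum_t\frac{\lambda_t}{2}\,y(e_t)\le\sum_ew(e)y(e).
\]
\end{lemma}
\begin{proof}
Fix $\theta\ge0$, and suppose that the pairs of price at most $\theta$ form $s+1$ connected components. The tree edges of price above $\theta$ are then exactly $e_1,\dots,e_s$. Every pair between two components has price above $\theta$, so Lemma~\ref{lem:gh}(b) gives
\[
\sum_{t:\,y(e_t)>\theta}\frac{\lambda_t}2\le\sum_{e:\,y(e)>\theta}w(e).
\]
Integrate over $\theta$.
\end{proof}

\begin{theorem}[Tree packing]\label{thm:packing}
There is a random tree on $\V$, with edges enumerated as $e_1,\dots,e_{n-1}$, such that every pair $e$ satisfies
\[
\sum_t\frac{\lambda_t}{2}\Pr[e_t=e]\le w(e).
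\]
\end{theorem}
\begin{proof}
Associate with each enumerated tree the vector $\sum_t(\lambda_t/2)\mathbf 1_{e_t}$, and let $Q$ be the convex hull of these finitely many vectors. If no point of $Q$ is coordinatewise at most $w$, separation gives $y\ge0$ with $\langle y,w\rangle<\langle y,a\rangle$ for all $a\in Q$. This contradicts Lemma~\ref{lem:mst}.
\end{proof}

\begin{corollary}[Counting cuts]\label{cor:count}
For all $\beta\ge0$ and $\alpha,\rho>0$,
\begin{gather}
\prod_t\big(1+e^{-\beta\lambda_t}\big)\ \le\sum_{S\subseteq\V\setminus\{o\}}e^{-\beta\cut(S)}\ \le\ \prod_t\big(1+e^{-\beta\lambda_t/2}\big),\label{eq:ising}\\
N(\alpha\rho)\le\big(nN_0(\rho)\big)^{\lceil3\alpha\rceil}\le\big(nN(\rho)\big)^{\lceil3\alpha\rceil}.\label{eq:double}
\end{gather}
\end{corollary}
\begin{proof}
Let $X_S$ be the sum of $\lambda_t$ over the edges $e_t$ of the random tree that cross $S$. Then $\mathrm EX_S\le2\cut(S)$. Jensen's inequality gives $e^{-\beta\cut(S)}\le\mathrm Ee^{-\beta X_S/2}$, and summing over $S$ proves the upper bound in (\ref{eq:ising}). The lower bound follows from Lemma~\ref{lem:gh}(a).

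Let $j=\lceil3\alpha\rceil$. If $\cut(S)\le\alpha\rho$, Markov's inequality gives $\Pr[X_S\le j\rho]\ge1/3$. Each tree has exactly $N_0(j\rho)$ cuts with $X_S\le j\rho$. Hence $N(\alpha\rho)\le3N_0(j\rho)$.

Now lay the weights of a set counted by $N_0(j\rho)$ end to end in $[0,j\rho]$. Each of the points $\rho,\dots,(j-1)\rho$ is interior to at most one weight. The remaining weights form $j$ groups, each of sum at most $\rho$. So $N_0(j\rho)\le n^{j-1}N_0(\rho)^j$. This proves (\ref{eq:double}) for $n\ge3$, and the case $n=2$ is trivial.
\end{proof}

\begin{remark}
Replacing every $\lambda_t$ by $\lambda_1$ in Theorem~\ref{thm:packing} gives the fractional form of the Nash-Williams--Tutte bound \cite{NW,Tutte}, which Karger \cite{Karger} used to count near-minimum cuts. Thorup's packings for $k$-way cuts \cite{Thorup} are also related. Using all the $\lambda_t$ is what makes the count accurate when connectivity varies across the graph. Long cycles show that the factor $1/2$ cannot be increased. The use of Jensen's inequality in (\ref{eq:ising}) is the tree-reweighting argument of \cite{WJW}.
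\end{remark}

We next express the count by one computable number. For an integer $\Lambda\ge1$, put $\ell_t(\Lambda)=\max\{0,\lfloor\log(t/\Lambda)\rfloor\}$ for $1\le t<n$. Fewer than $2\Lambda$ of these values equal zero, and at most $2^j\Lambda$ equal $j\ge1$. Therefore
\begin{equation}\label{eq:kraft}
\sum_t4^{-\ell_t(\Lambda)}\le3\Lambda .
\end{equation}

\begin{definition}
An integer $\Lambda\ge\log n$ is \emph{admissible} for $(\G,\rho)$ if $\ell_t(\Lambda)\le\Lambda\lambda_t/\rho$ for every $t$. The least admissible integer is denoted by $\Lambda(\G,\rho)$.
\end{definition}
Admissibility is preserved when $\Lambda$ increases, and $n$ is admissible. So $\Lambda(\G,\rho)$ can be found from the $\lambda_t$ by bisection.

\begin{lemma}\label{lem:Lambda}
Every integer that is at least $\log(nN(\rho))$ is admissible. Conversely, if $\Lambda$ is admissible, then $N(j\rho)\le2^{24j\Lambda}$ for all integers $j\ge1$. In particular, $\Lambda(\G,\rho)=\Theta(\log(nN(\rho)))$.
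\end{lemma}
\begin{proof}
Let $\Lambda\ge\log(nN(\rho))$, and suppose that $\ell=\ell_t(\Lambda)\ge1$. Then $t\ge2^\ell\Lambda$. Put $s=\lceil\Lambda/\ell\rceil\le\Lambda$. We have
\[
\binom t{s-1}\ge\frac1t\binom ts\ge\frac{(t/s)^s}t>\frac{2^\Lambda}n\ge N_0(\rho).
\]
Thus some $s-1$ of $\lambda_1,\dots,\lambda_t$ have sum above $\rho$. Hence $\rho<(s-1)\lambda_t\le\Lambda\lambda_t/\ell$, as required.

If $\Lambda$ is admissible, every $I$ counted by $N_0(\rho)$ has $\sum_{t\in I}\ell_t(\Lambda)\le\Lambda$. By (\ref{eq:kraft}),
\[
N_0(\rho)\le4^\Lambda\prod_t\big(1+4^{-\ell_t(\Lambda)}\big)\le4^\Lambda e^{3\Lambda}\le2^{7\Lambda}.
\]
Apply (\ref{eq:double}) and $n\le2^\Lambda$.
\end{proof}

The statistical lower bounds will use disjoint sets of small cut.

\begin{lemma}\label{lem:disjoint}
Suppose that $\Lambda=\Lambda(\G,\rho)>8\log n$. Then there are integers $s\ge1$ and $p\ge4s$ with $s\log(p/s)\ge\Lambda/16$, and $p$ disjoint nonempty subsets of $\V\setminus\{o\}$, each of cut at most $\rho/s$.
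\end{lemma}
\begin{proof}
The integer $\Lambda_1=\Lambda-1\ge7\log n$ is not admissible. So for some $t$, the value $\ell=\ell_t(\Lambda_1)$ exceeds $\Lambda_1\lambda_t/\rho$. In particular, $1\le\ell\le\log n$ and $t\ge2^\ell\Lambda_1$. Put $s=\lfloor\Lambda_1/(4\ell)\rfloor\ge\Lambda_1/(8\ell)$.

Delete the $t$ lightest Gomory--Hu edges. By Lemma~\ref{lem:gh}(a), the cuts of the resulting parts sum to at most $2t\lambda_t$. Of the $t$ parts that avoid $o$, some $p\ge t/2$ therefore have cut at most $4\lambda_t\le\rho/s$. Finally, $p/s\ge2^{\ell+1}$ and $s\ell\ge\Lambda/16$.
\end{proof}

\section{Theoretical Analysis of the Projection Oracles}

We first replace the graph by a few linear orders, in which all light cuts have short descriptions.

\begin{definition}
A \emph{$B$-coded order} is an enumeration $v_1,\dots,v_n$ of $\V$, together with an integer length $\gamma_j\in[1,B]$ for each gap $(v_j,v_{j+1})$, such that $\sum_j4^{-\gamma_j}\le B$. A partition \emph{breaks} a gap if it separates its two nodes. The length of a partition is the total length of the gaps that it breaks. We write $\len(S)$ for the length of $\{S,\V\setminus S\}$.
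\end{definition}
Since $\prod_j(1+4^{-\gamma_j})\le e^B$, a $B$-coded order satisfies
\begin{equation}\label{eq:few}
\#\{\text{sets of gaps of total length at most }qB\}\le4^{qB}e^B .
\end{equation}

\begin{theorem}\label{thm:orders}
Given $\G$, $\rho$ and a Gomory--Hu tree, a randomized algorithm running in $O((|\E|+n)\log^3n)$ time returns $B=\Theta(\log(nN(\rho)))$ and $J=O(\log^2n)$ orders, each $B$-coded. With probability at least $1-n^{-10}$, every partition of crossing weight at most $\rho$ has length at most $B$ in at least two thirds of the orders.
\end{theorem}
\begin{proof}
As in \cite{Karger}, we sample edges and then pack trees by multiplicative weights \cite{PST}. Let $\Lambda=\Lambda(\G,\rho)$.

\textbf{Step 1: sampling.} Let $\tau=\rho/(C_0\Lambda)$ for a large constant $C_0$. Keep all edges of weight at least $\tau$. Independently, give each lighter edge the weight $\tau$ with probability $w(e)/\tau$, and delete it otherwise. Mark the quantities of the new graph by a tilde. If $\cut(S)\le j\rho$, Bernstein's inequality gives
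\[
\Pr\big[\,|\widetilde{\cut}(S)-\cut(S)|>j\rho/4\,\big]\le2e^{-jC_0\Lambda/35}.
\]
By Lemma~\ref{lem:Lambda} there are at most $2^{24j\Lambda}$ such cuts. For large $C_0$, with probability at least $1-2^{-10\Lambda}\ge1-n^{-10}$, none of these deviations occurs for any integer $j\ge1$. We assume this event, which has two consequences.

First, a partition of crossing weight at most $\rho$ has new crossing weight at most $4\rho$. Indeed, each union of its parts has new cut at most $2\rho$, and a uniformly random union cuts each crossing edge with probability $1/2$.

Second, if $(j-1)\rho<\cut(S)\le j\rho$ with $j\ge2$, then $\widetilde{\cut}(S)>(3j/4-1)\rho\ge\rho/2$. Hence $\widetilde N(\rho/2)\le N(\rho)\le2^{24\Lambda}$, and $\Lambda'=25\Lambda$ is admissible for $(\widetilde\G,\rho/2)$.

Rescale the new weights to $u(e)=4\Lambda'\widetilde w(e)/\rho$, and write $\ell_t=\ell_t(\Lambda')$. Admissibility says that $\ell_t$ is at most half the $t$-th Gomory--Hu weight of $u$. Every surviving edge has $u(e)\ge100/C_0$.

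\textbf{Step 2: packing.} Let $\omega=C_0\log n$ and $J=\lceil2\omega\ln n\rceil$. We build $J$ labeled trees in turn. For a surviving edge $e$, let $L(e)$ be the sum of its labels so far. Put
\[
\Phi=\sum_e\exp\frac{L(e)}{\omega u(e)},\qquad y(e)=\frac1{u(e)}\exp\frac{L(e)}{\omega u(e)} .
\]
Give all other pairs a common price higher than these. Take a minimum spanning tree, and label its $t$-th most expensive edge by $\ell_t$. If $\widetilde\G$ has $s+1$ components, the tree uses exactly $s$ pairs that are not surviving edges. They receive the labels $\ell_1,\dots,\ell_s$, which are zero by Lemma~\ref{lem:gh}(b) and admissibility.

Each exponent increases by at most 1, and $e^z\le1+2z$ on $[0,1]$. Lemma~\ref{lem:mst}, applied to $u$, shows that $\Phi$ increases by at most $(2/\omega)\sum_eu(e)y(e)=2\Phi/\omega$. After $J$ rounds, $\Phi\le n^2e^{2J/\omega}\le e^{3J/\omega}$. Thus $L(e)\le3Ju(e)$ for every surviving edge.

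For a partition of crossing weight at most $\rho$, the labels of the crossing tree edges therefore sum to at most $48\Lambda'$ on average over the trees. In at least two thirds of the trees they sum to at most $144\Lambda'$.

\textbf{Step 3: ordering.} List the nodes of each tree in depth-first preorder. Each tree edge lies on at most two of the tree paths between consecutive nodes. Let $\gamma_j$ be 1 plus the smallest label on the path from $v_j$ to $v_{j+1}$. By (\ref{eq:kraft}), $\sum_j4^{-\gamma_j}\le2\Lambda'$. Also $\gamma_j\le1+\log n$.

The path of a broken gap contains a crossing tree edge. So the length of a partition is at most twice the sum of $1+\text{label}$ over its crossing tree edges. Fewer than $2\Lambda'$ labels are zero. In the good trees of Step 2, the length is thus at most $2(2\cdot144\Lambda'+2\Lambda')$. Take $B=580\Lambda'$.

The running time is dominated by $J$ minimum spanning forest computations.
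\end{proof}

In a linear order, a long description can be split into short ones at little extra cost. A cut of a graph cannot in general be split in this way. We combine this property with Lagrangian search and pruning, the pattern used for head approximation in \cite{HISb}.

\begin{lemma}\label{lem:line}
Fix a $B$-coded order of $\V\cup\{o\}$, where $o\notin\V$. For $S\subseteq\V$ put
\[
h(S)=\frac{|S|}{2k}+\frac{\len(S)}{2B}.
\]
Given $\bb$, one can find in $O(n\log n)$ time a set $S\subseteq\V$ with $h(S)\le12$ and $\|\bb_S\|\ge\|\bb_{S^*}\|$ for every $S^*$ with $h(S^*)\le1$.
\end{lemma}
\begin{proof}
The function $h$ is subadditive under unions. We claim that, for every integer $p\ge1$, any set $R$ splits into at most $p$ pieces with $h\le h(R)/p+5/2$. Charge each node of $R$ the amount $1/(2k)$, plus $\gamma_j/(2B)$ for each adjacent gap that $R$ breaks. Each charge is at most $3/2$, and the total is $h(R)$. Divide the nodes of $R$, in order, into at most $p$ consecutive blocks of charge at most $h(R)/p+3/2$. Each block breaks at most two further gaps, which add at most 1. This proves the claim.

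Assume $\bb\ne0$. Write $z(S)=\|\bb_S\|^2$, and let $z_{\min},z_{\max}$ be the extreme positive values of $b_v^2$. For $\mu>0$, a maximizer $S_\mu$ of $z(S)-\mu h(S)$ is found in $O(n)$ time by a two-state dynamic program along the order. If $\mu>2kz_{\max}$, then $S_\mu=\emptyset$. If $\mu<z_{\min}/n$, comparison with $\V$, which has $h(\V)\le n$, shows that $S_\mu\supseteq\supp(\bb)$.

Take a power of two below $z_{\min}/n$, and return its maximizer if that set has $h<1$. Otherwise, $O(\log n)$ steps of bisection on the exponent find $\mu$ such that $A=S_\mu$ and $R=S_{\mu/2}$ satisfy $h(A)<1\le h(R)$. Optimality of $A$ and $R$ gives
\[
z(A)\ge z(S^*)-\mu,\qquad z(R)\ge z(S^*),\qquad z(R\setminus A)\ge z(R)-z(A)\ge\frac\mu2\big(h(R)-1\big).
\]
If $h(R)\le4$, return $R$. Otherwise $z(R\setminus A)\ge\mu h(R)/4$. Split $R$ with $p=\lfloor h(R)/4\rfloor\ge h(R)/8$. Some piece $Q$ has $z(Q\setminus A)\ge\mu$, and $h(Q)\le8+5/2$. Return $A\cup Q$.
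\end{proof}

To handle the size constraint, let $\G^+$ be $\G$ with a new node $o$ joined to every node by an edge of weight $\rho/k$. For $S\subseteq\V$ we have $\cut^+(S)=\cut(S)+\rho|S|/k$. Every set with $\cut^+\le\rho$ belongs to $\M$, and every member of $\M$ has $\cut^+\le2\rho$. With (\ref{eq:double}), this gives
\begin{equation}\label{eq:apex}
N^+(\rho)\le|\M|\le N^+(2\rho)\le\big((n+1)N^+(\rho)\big)^6 .
\end{equation}

\begin{theorem}[Lossless projection]\label{thm:proj}
One Gomory--Hu computation and $O((|\E|+n)\log^3n)$ further time produce an oracle $\mathrm P$ that runs in $O(n\log^3n)$ time. Its outputs lie in a family $\widehat\M$ of sets of at most $24k$ nodes, with $\log|\widehat\M|\le C(\log|\M|+\log n)$. With probability at least $1-n^{-10}$, we have $\M\subseteq\widehat\M$ and
\[
\|\bb_{\mathrm P(\bb)}\|\ge\max_{S\in\M}\|\bb_S\|\qquad\text{for all }\bb\in\mathbb R^n .
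\]
On this event $\mathrm P$ is both a head and a tail approximation, with $c_H=c_T=1$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:orders} to $(\G^+,2\rho)$. By (\ref{eq:apex}), $B=O(\log|\M|+\log n)$. Every member of $\M$ has $h\le1$ in some order. Let $\widehat\M$ consist of the sets with $h\le12$ in some order. Such a set has at most $24k$ nodes and length at most $24B$. It is determined by the gaps that it breaks, because it avoids $o$. So $|\widehat\M|\le J4^{24B}e^B$ by (\ref{eq:few}). The oracle runs Lemma~\ref{lem:line} in each order and returns the set of largest energy.
\end{proof}

The final step of the algorithm needs only a tail approximation. The standard Lagrangian argument \cite{HISa} provides one inside the cut model.

\begin{lemma}\label{lem:tail}
A tail approximation $\mathrm T$ with $c_T=\sqrt3$ and output in $\M(4k,4\rho)$ can be computed with $O(\log n)$ minimum $s$--$t$ cuts.
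\end{lemma}
\begin{proof}
Keep the notation $z$, and put $g(S)=\cut^+(S)/\rho$ and $\mathrm{OPT}=\min_{S\in\M}z(\V\setminus S)$. A minimum cut gives a minimizer $S_\mu$ of $z(\V\setminus S)+\mu g(S)$. Its value is at most $\mathrm{OPT}+2\mu$, and $S_\mu=\emptyset$ for $\mu>kz_{\max}$.

Take a power of two $\mu<z_{\min}/2$. If $g(S_\mu)\le4$, return $S_\mu$. Its omitted energy is below $\mathrm{OPT}+z_{\min}$. That energy is thus zero if $\mathrm{OPT}=0$, and at most $2\,\mathrm{OPT}$ otherwise.

In the remaining case, bisection finds $\mu$ with $g(S_\mu)\le4<g(S_{\mu/2})$. The second inequality gives $2\mu<\mathrm{OPT}+\mu$. Hence $z(\V\setminus S_\mu)\le\mathrm{OPT}+2\mu\le3\,\mathrm{OPT}$, and we return $S_\mu$.
\end{proof}

\section{Theoretical Analysis of \textsc{Cut-Mp} under WRSC Condition}

\begin{definition}[Weak Restricted Strong Convexity \cite{CZ}]
Let $\xi>0$ and $0\le\delta<1$. The cost $f$ is $(\xi,\delta,\F)$-WRSC if, for every $I\in\F$ and all $\x,\y$ supported in $I$,
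\[
\|\x-\y-\xi\nabla_If(\x)+\xi\nabla_If(\y)\|\le\delta\|\x-\y\| .
\]
\end{definition}
Restricted strong convexity and smoothness imply this condition for some $\delta<1$ \cite{CZ}. Line 4 of the algorithm is the boosting loop of \cite{HISa}. As in \cite{JTK}, enlarging the support makes the projection almost nonexpansive, so every $\delta<1$ is allowed.

\begin{lemma}\label{lem:boost}
Assume the event of Theorem~\ref{thm:proj}. If $\supp(\x)\subseteq S^*\in\M$, the set $\Gamma$ produced by Line 4 satisfies
\[
\|\bb_\Gamma-\x\|\le(1+r^{-1/2})\,\|(\bb-\x)_{\Gamma\cup S^*}\| .
\]
\end{lemma}
\begin{proof}
Let $a_j$ be the energy of $\bb$ on the part of $S^*$ that is still unselected after $j$ rounds. Round $j$ gains energy at least $a_{j-1}$, of which exactly $a_{j-1}-a_j$ lies in $S^*$. So it gains at least $a_j\ge a_r$ outside $S^*$. Summing over the rounds gives
\[
r\|\bb_{S^*\setminus\Gamma}\|^2\le\|\bb_{\Gamma\setminus S^*}\|^2=\|(\bb-\x)_{\Gamma\setminus S^*}\|^2 .
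\]
Now use $\bb_\Gamma-\x=(\bb-\x)_{\Gamma\cup S^*}-\bb_{S^*\setminus\Gamma}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\G,k,\rho$ be arbitrary, let $0\le\delta<1$, and put $r=\lceil4/(1-\delta)^2\rceil$. Let $\F$ be the family of unions of at most $2r+1$ members of $\widehat\M$. It does not depend on $f$, and
\[
\max_{I\in\F}|I|+\log|\F|\le CrD .
\]
With probability at least $1-n^{-10}$ over Line 1, the following holds for every $(\xi,\delta,\F)$-WRSC cost $f$ and every $\M$-sparse $\x$. After $i$ iterations, \textsc{Cut-Mp} returns an $\M(4k,4\rho)$-sparse vector with
\begin{equation}\label{eq:main}
\|\hat\x-\x\|\le3\Big(\frac{1+\delta}2\Big)^{i}\|\x\|+\frac{9\xi\varepsilon}{1-\delta},\qquad\varepsilon=\max_{I\in\F}\|\nabla_If(\x)\| .
\end{equation}
Each iteration takes one gradient evaluation and $O(rn\log^3n)$ time.
\end{theorem}
\begin{proof}
The bounds on $\F$ and on the time follow from Theorem~\ref{thm:proj}. Let $\supp(\x)\subseteq S^*\in\M$. Let $I$ be the union of $S^*$ and the sets $\Gamma$ that define $\x^i$ and $\x^{i+1}$. Then $I\in\F$, and WRSC gives $\|(\bb-\x)_I\|\le\delta\|\x^i-\x\|+\xi\varepsilon$. Since $r^{-1/2}\le(1-\delta)/2$, Lemma~\ref{lem:boost} yields
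\begin{equation}\label{eq:rec}
\|\x^{i+1}-\x\|\le\frac{1+\delta}2\|\x^i-\x\|+\frac32\xi\varepsilon .
\end{equation}
By induction, $\|\x^i-\x\|$ is at most one third of the right side of (\ref{eq:main}). Lemma~\ref{lem:tail} gives $\|\hat\x-\x^i\|\le\sqrt3\,\|\x^i-\x\|$, and $1+\sqrt3\le3$.
\end{proof}

\begin{remark}
1) The WRSC condition is imposed on $\F$, not on the cut model. For random designs the required sample size depends on a family only through the size and number of its members, and these are what we control. 2) The edges of $\G$ are used only in Lines 1 and 7. Gomory--Hu trees and minimum cuts take almost linear time for polynomially bounded integer capacities \cite{ALPS,Flow}, and polynomial time in general.
\end{remark}

\section{Application in Regression Models}

Let $\y=\mathbf A\x+\mathbf e$, where $\mathbf A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and $\mathbf e\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf A$. Take $f(\mathbf z)=\|\y-\mathbf A\mathbf z\|^2/(2m)$. The WRSC condition extends to a family of subspaces $W$, with the orthogonal projection $\Pi_W$ in place of restriction to $I$. We use two standard facts.
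\begin{itemize}
\item[(U)] Consider $L$ subspaces of dimension at most $K$, and let $D'=K+\log L+\log n$. If $m\ge CD'$, then with probability at least $1-n^{-10}$ the cost $f$ is WRSC on them with $\xi=1$ and $\delta=1/2$, and $\max_W\|\Pi_W\nabla f(\x)\|^2\le C\sigma^2D'/m$. The first claim is the model-based restricted isometry property \cite{BCDH}. The second follows from it by a union bound over $\chi^2$ variables.
\item[(L)] Suppose that $\x$ ranges over the $s$-sparse combinations of $p\ge4s$ orthonormal vectors. Every estimator has, for some $\x$, squared error at least $c\sigma^2s\log(p/s)/m$ with probability at least $1/4$. For a subspace of dimension $K$ the bound is $c\sigma^2K/m$. These are the usual testing lower bounds \cite{RWY,Tsybakov}.
\end{itemize}

\subsection{Cut-Sparse Vectors}

We may assume that some member of $\M$ has $k$ nodes, since otherwise $k$ can be lowered without changing $\M$.

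\begin{theorem}\label{thm:minimax}
On every weighted graph, if $m\ge CD$, then with probability at least $1-2n^{-10}$ the output of \textsc{Cut-Mp} after $i$ iterations satisfies
\[
\|\hat\x-\x\|\le3(3/4)^i\|\x\|+C\sigma\sqrt{D/m}\qquad\text{for all $\M$-sparse }\x .
\]
If $k\ge\log n$, then on the same graph every estimator has error at least $c\sigma\sqrt{D/m}$, with probability at least $1/4$, for some $\M$-sparse $\x$. Moreover, $D=\Theta(k+\Lambda(\G^+,\rho))$, so the minimax rate can be read from one Gomory--Hu tree.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main} with (U). Note that $\nabla f(\x)=-\mathbf A^{\top}\mathbf e/m$ does not depend on $\x$. The formula for $D$ follows from (\ref{eq:apex}) and Lemma~\ref{lem:Lambda}.

By (L), a support with $k$ nodes forces squared error $c\sigma^2k/m$. This suffices if $\Lambda=\Lambda(\G^+,\rho)$ is at most $8\log(n+1)$. Otherwise, apply Lemma~\ref{lem:disjoint} to $\G^+$. A union of at most $s$ of its sets has $\cut^+\le\rho$, so it belongs to $\M$. The normalized indicators of the sets are orthonormal, and (L) forces squared error $c\sigma^2\Lambda/m$. Take the larger of the two bounds.
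\end{proof}

\subsection{Piecewise-Constant Vectors}

A cut constraint can also be placed on the values of a vector \cite{FG,XFN}. Let $\Sigma(\rho)$ be the set of vectors whose partition into level sets has crossing weight at most $\rho$.

\begin{theorem}\label{thm:potts}
Let $\Lambda=\Lambda(\G,\rho)$, and let $\delta,r$ be as in Theorem~\ref{thm:main}. A randomized polynomial-time preprocessing defines a family $\mathbb W$ of at most $2^{Cr\Lambda}$ subspaces, each of dimension at most $Cr\Lambda$. With probability at least $1-n^{-10}$, an algorithm with polynomial time per iteration satisfies the error bound (\ref{eq:main}) for all $\x\in\Sigma(\rho)$ and all $(\xi,\delta,\mathbb W)$-WRSC costs, with $\varepsilon=\max_{W\in\mathbb W}\|\Pi_W\nabla f(\x)\|$.

In the regression model, $m\ge C\Lambda$ samples thus give squared error $O(\sigma^2\Lambda/m)$. This is minimax optimal on the given graph whenever $\Lambda>8\log n$.
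\end{theorem}
\begin{proof}
Take the orders of Theorem~\ref{thm:orders} for $(\G,\rho)$. In one order, a set of gaps defines the subspace of vectors that change only at those gaps. Call the total length of the gaps the length of the subspace. Length is subadditive under sums, and dimension is at most length plus 1. Let $\mathbb W$ contain the subspaces of length at most $(2r+2)B$ from all the orders. Its size is bounded by (\ref{eq:few}).

Run the following iteration from $\x^0=0$, separately in each order. Put $\bb=\x^i-\xi\nabla f(\x^i)$. For $1\le j\le r+1$, find the subspace $U_j$ of length at most $jB$ that minimizes $d_j=\dist^2(\bb,U_j)$. This takes $O(n^2rB)$ time, by dynamic programming over the last break and the length used. Choose $j\le r$ to minimize $d_j-d_{j+1}$, and put $\x^{i+1}=\Pi_{U_j}\bb$.

In at least two thirds of the orders, $\x$ lies in a subspace $W^*$ of length at most $B$. Fix such an order, and put $\eta=\delta\|\x^i-\x\|+\xi\varepsilon$. Any $W\supseteq W^*$ of length at most $(r+2)B$ lies in a member of $\mathbb W$ that also contains $\x^i$. So $\|\Pi_W(\bb-\x)\|\le\eta$ by WRSC. Taking $W=U_{r+1}+W^*$ gives
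\[
d_1-d_{r+1}\le\|\bb-\x\|^2-\dist^2(\bb,W)=\|\Pi_W(\bb-\x)\|^2\le\eta^2 .
\]
Now take $W=U_j+W^*$, which has length at most $(j+1)B$. Then
\[
\|\Pi_W\bb-\x^{i+1}\|^2=d_j-\dist^2(\bb,W)\le d_j-d_{j+1}\le\eta^2/r,\qquad\|\Pi_W\bb-\x\|\le\eta .
\]
Hence (\ref{eq:rec}) holds in this order.

At least two thirds of the final iterates are therefore within $\Delta$ of $\x$, where $3\Delta$ is the right side of (\ref{eq:main}). Return the final iterate that is the center of the smallest ball containing more than half of them. This ball has radius at most $2\Delta$ and contains an iterate within $\Delta$ of $\x$. So the error is at most $3\Delta$.

The regression bound follows from (U). For the lower bound, every combination of $s$ indicators from Lemma~\ref{lem:disjoint} lies in $\Sigma(\rho)$, so (L) applies.
\end{proof}

On a connected unweighted graph all $\lambda_t\ge1$. For $\rho\ge1$, inequality (\ref{eq:double}) then gives $\Lambda=O(\rho\log(1+n/\rho))$, which recovers the rate of \cite{XFN}. If the graph is $\lambda$-edge-connected, $\rho$ may be replaced by $1+\rho/\lambda$.

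\section{Hardness for Density and Core Constraints}

The \emph{density model} consists of the sets of at most $k$ nodes that span at least $\theta|S|$ edges. The \emph{core model} consists of the sets of at most $k$ nodes that induce minimum degree at least $d$. The parameters $\theta$ and $d$ are part of the input.

Suppose that $\y=\x+\mathbf e$, where $\x$ is $\M$-sparse and the $e_v$ are independent with $\mathrm E\exp(te_v)\le\exp(\sigma^2t^2/2)$ for all $t$. Call an estimator \emph{rate-optimal} for a class of models if there is a constant $K$ such that, on every instance,
\[
\|\hat\x-\x\|^2\le K\sigma^2(k+\log|\M|+\log n)\quad\text{with probability at least }0.9 .
\]
Exhaustive least squares is rate-optimal for every class, by a union bound. For cut models, so is one iteration of \textsc{Cut-Mp} with $f(\mathbf z)=\|\mathbf z-\y\|^2/2$, $\xi=1$ and $\delta=0$. Indeed, all later iterates equal the first, so the geometric term in (\ref{eq:main}) can be dropped, and the same union bound controls $\varepsilon$.

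We use the planted clique hypothesis at every constant density \cite{BBH}. It states that, for each fixed $q\in(0,1/2]$, no randomized polynomial-time test distinguishes with constant advantage between $G(\nu,q)$ and $G(\nu,q)$ with a planted clique of size $b=\lfloor\nu^{1/3}\rfloor$. Related barriers are known for submatrix problems \cite{MW,FGJR}. We show that both graph models contain such a problem while having few members.

\begin{theorem}\label{thm:hard}
Under this hypothesis, neither density models nor core models have a rate-optimal polynomial-time estimator.
\end{theorem}
\begin{proof}
Subdivide every edge of the complete graph on $\nu$ nodes. Call the old nodes hubs and the new ones pair nodes. For a set $Q$ of $b$ hubs, let $S_Q$ consist of $Q$ and its $\binom b2$ pair nodes.

\textbf{Density.} Take $k=b+\binom b2$ and $\theta=2-2b/k$. Each $S_Q$ is in the model. For any member $S$, the difference between $2|S|$ and the number of spanned edges is at most $2b$. Each hub of $S$ adds 2 to this difference, and each pair node of $S$ with a hub outside $S$ adds at least 1. Thus $S$ is specified by at most $b$ hubs, a set of pairs among them, and at most $2b$ other pair nodes. So $\log|\M|=O(b^2)$.

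\textbf{Core.} Add a clique $Z$ of $b$ nodes, and join $b-3$ of them to every pair node. Take $k=2b+\binom b2$ and $d=b-1$. Each $S_Q\cup Z$ is in the model. Pair nodes have degree exactly $d$, so a member contains both hubs of each of its pair nodes. Each of its hubs needs $d$ pair nodes, so it has at most $2k/d=O(b)$ hubs. Again $\log|\M|=O(b^2)$.

\textbf{Reduction.} Given a graph $H$ on the hubs, put $y_{ij}=\mathbf 1[ij\in H]-q$ on the pair nodes, and $y_v=0$ elsewhere. If $Q$ is the planted clique, then $\y=\x+\mathbf e$, where $\x$ equals $1-q$ on the pairs of $Q$ and zero elsewhere. Each noise coordinate is zero or a centered Bernoulli variable. By \cite{KS} we may take
\[
\sigma^2=\frac{1-2q}{2\ln((1-q)/q)},
\]
which tends to zero with $q$.

Fix $q\le1/4$ so small that a rate-optimal estimator has squared error at most $b^2/1600$ with probability $0.9$. On this event, the graph $\{ij:\hat x_{ij}\ge1/2\}$ differs from the clique on $Q$ in at most $b^2/100$ pairs. Let $Q'$ be its set of nodes of degree at least $b/2$. For large $b$, each node of $Q'\triangle Q$ lies in at least $b/3$ wrong pairs, so $|Q'\triangle Q|\le0.06b$. Hence $Q'$ has at most $1.1b$ nodes and spans at least $b^2/3$ edges of $H$.

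In $G(\nu,q)$, such a set exists with probability at most $\nu^{O(b)}e^{-cb^2}=o(1)$, by Hoeffding's inequality. Checking $Q'$ therefore distinguishes the two distributions.
\end{proof}

\section{Conclusion and Future Work}

Cut constraints admit efficient estimation at the minimax rate of each weighted graph, although the usual head approximation for them is hard under the Small-Set Expansion Hypothesis. The reason is that the Gomory--Hu weights determine how many light cuts there are, and a few linear orders describe all of those cuts economically. Density and core constraints do not admit such an algorithm under the planted clique hypothesis.

Of the four models proposed in \cite{CZ}, the radius model is not treated here. Our upper and lower bounds may differ by an additive $O(\log n)$, which matters only when $k<\log n$ in Theorem~\ref{thm:minimax} or $\Lambda\le8\log n$ in Theorem~\ref{thm:potts}. We have not optimized the constants or run experiments. It also remains open whether efficient recovery is possible when WRSC is assumed only on $\M(Ck,C\rho)$.

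\end{document}
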